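# Nested Categorized Bandits: A Lai–Robbins Bound at Every Iterated Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a categorized bandit with strong dominance, the cheapest way to rule out a category is to pull its worst arm. We ask what it costs to find that arm. The search is itself a bandit problem, with horizon $\log T$ and a reversed objective, and it repeats when categories contain ordered subcategories. We split the regret exactly into nonnegative layers and prove a Lai–Robbins bound for each of them, at the scales $\log T$, $\log\log T$, $\log\log\log T$, and so on. A variant of UCT that alternates between maximizing and minimizing attains all the constants at once. In the original model without subcategories, we also determine the optimal regret spent outside the dominant category up to $o(\log\log T)$, on almost every instance. The total number of arms, absent from the leading term, returns in the second one.

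## 1 Introduction

In a stochastic multi-armed bandit, a consistent policy pulls every suboptimal arm a number of times of order at least $\log T$ [13]. This is expensive for an online catalogue with many products. Jedor, Louëdec and Perchet [10] therefore group the arms into $M$ categories of $K$ arms and assume that one unknown category dominates the others. Under strong dominance, their lower bound has about $M+K$ terms instead of $MK$. A dominated category contributes only through its **worst** arm, which gives the most evidence against the category per unit of regret.

The learner is not told which arm is the worst. It has about $\log T$ pulls to spend in the category, and wants nearly all of them to go to an unknown minimizer. This is a second bandit problem inside the first. If the category has ordered subcategories, the second problem is again categorized. To show that a subcategory does not contain the worst arm, one should pull its *best* arm, which must in turn be found. What do these successive searches cost?

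**Our results.** We assign a level to every arm of a tree of categories and write the regret as a sum of nonnegative layers, one per level. If the consistency requirement of Lai and Robbins is imposed at each scale, layer $j$ is asymptotically at least an explicit constant times the $j$-fold logarithm of $T$ (Theorem 3.1). A single anytime algorithm matches every constant (Theorem 4.1).

In the model of [10], the requirement at the second scale follows from a condition on the regret alone. Let $\Delta_{m,k}$ be the gap of arm $k$ in category $m$, arm $K$ being the worst. With a known horizon, the optimal regret outside the dominant category is

$$
\sum_{m=2}^M\frac{2}{\Delta_{m,K}}\left[\log T+\Big(\frac12+\sum_{k<K}\frac{\Delta_{m,k}}{\Delta_{m,K}-\Delta_{m,k}}\Big)\log\log T\right]+o(\log\log T).
$$

One policy achieves this on every instance (Theorem 4.2). The sum over $k$ is necessary on every instance, and the $1/2$ on almost every instance (Theorem 3.2).

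**Related works.** The leading constant in structured bandits is due to Graves and Lai [8], and general algorithms attain it up to $o(\log T)$ under various regularity conditions [2, 5, 6]. Wagenmaker and Foster [19] point out that the optimal allocation must itself be learned, and they bound the complexity of doing so. They do not give an exact lower-order coefficient. Carlsson, Dubhashi and Johansson [1] study Thompson sampling under a hierarchical form of strong dominance. Their bounds concern the scale $\log T$ and do not match the lower bound in general. For unstructured bandits, the known second-order term is negative, of order $-\log\log T$ [7, 9].

Ruling out one category is a sequential test for its lowest mean. First-order optimal tests of this kind appear in [11, 18], and the second order of general sequential testing and identification is left open in [4]. The term $\frac12\log\log T$ is the classical price of an unknown alternative, due to Pollak [15]. We obtain it with Robbins's mixture martingales [17] and an almost-everywhere argument in the style of Rissanen [16].

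Our first algorithm modifies UCT [12]. Iterated logarithms are known to occur in the visit counts of UCT, where they cause slow convergence [3]. Here they arise as lower bounds with exact constants.

## 2 Model

At each round the learner pulls an arm $a$ and receives its mean $\mu_a$ plus independent standard Gaussian noise. Let $\mu^*=\max_a\mu_a$ and $\Delta_a=\mu^*-\mu_a$. Let $N_a(t)$ count the pulls of $a$ in the first $t$ rounds. The regret is $R_T=\sum_a\Delta_aN_a(T)$. Policies may be randomized and may depend on $T$.

Set $L_0=T$ and $L_{j+1}=\log L_j$. A quantity is *subpolynomial in $L_j$* if it is $o(L_j^\alpha)$ for every $\alpha>0$. Implicit constants may depend on the instance.

**Relations of dominance.** As in [10], a set of arms $u$ *strongly dominates* a set $v$ if $\min_{a\in u}\mu_a\ge\max_{a\in v}\mu_a$.

**Definition 1.** We consider two classes of instances.

- **Nested categories, $\mathcal N$.** The arms are the leaves of a known finite rooted tree in which each internal node has at least two children. A node is identified with the set of arms below it. The means are distinct, and of any two siblings, one strongly dominates the other.
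- **Flat categories, $\mathcal S$.** There are $M\ge2$ known categories of $K\ge2$ arms, each with a unique worst arm. One category strongly dominates all the others.

The directions of dominance are unknown. The class $\mathcal S$ is the strong dominance model of [10], except that best arms need not be unique.

**Definition 2.** For $\mu\in\mathcal N$, the root is the *cell* of level $0$. The *pivot* of a cell of level $j$ is its best arm if $j$ is even and its worst arm if $j$ is odd. The maximal nodes contained in this cell and not containing its pivot are cells of level $j+1$.

Each arm is the pivot of exactly one cell, and we give it the level of that cell. Write $x_u$ for the mean of the pivot of $u$. For a cell $u$ of level $j\ge1$, let $\bar u$ be the cell of level $j-1$ containing it, and define

$$
g_u=|x_u-x_{\bar u}|,\qquad w_u=\frac2{g_u}-\frac2{g_{\bar u}},\qquad J_u=\frac12\sum_{a\in u}N_a(T)(\mu_a-x_{\bar u})^2,
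$$

with $g_{\rm root}=\infty$. The quantity $J_u$ measures the information that the pivot of $\bar u$ is not in $u$. The next lemma shows that $w_u$ is the price of this information.

**Lemma 1.** *Every $w_u$ is positive and, on every trajectory,*

$$
R_T=\sum_{j\ge1}R_T^{(j)},\qquad\text{where}\qquad R_T^{(j)}=\sum_{u\text{ of level }j}w_uJ_u .
$$

*The residual regret $R_T^{(\ge j)}=\sum_{i\ge j}R_T^{(i)}$ is a combination, with positive coefficients, of the counts of the arms of level at least $j$. If the tree has successive branching numbers $b_1,\dots,b_d$, the number of arms of level $j$ is the coefficient of $z^j$ in $\prod_i(1+(b_i-1)z)$.*

We put

$$
c_j=\sum_{u\text{ of level }j}\Big(\frac2{g_u}-\frac2{g_{\bar u}}\Big).
$$

For branching numbers $M$ and $K$, there are $M+K-2$ arms of level 1, and $c_1$ is the constant of [10, Theorem 3.2]. The other $(M-1)(K-1)$ suboptimal arms have level 2.

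**Example.** Take a binary tree of depth three with means $0,-1,\dots,-7$.

| Gap of the arm | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| Level | 0 | 1 | 2 | 1 | 2 | 3 | 2 | 1 |
| $g_u$ | $\infty$ | 1 | 1 | 3 | 3 | 1 | 1 | 7 |

Here $c_1=62/21$, $c_2=24/7$ and $c_3=4/3$. The arm that should be pulled least is the one with gap 5. In any complete binary tree, with ranks counted from zero, the level of an arm is the number of ones in the Gray code of its rank.

## 3 Lower bounds

All proofs are in the Appendix.

**Nested categories.** Lai and Robbins require the regret to be subpolynomial in the horizon. Once the first $i-1$ layers are paid for, what remains is the regret of searches with horizons of order $L_{i-1}$. We make the same requirement of these searches.

**Definition 3.** A policy is *$j$-consistent* if, for every $\mu\in\mathcal N$ and every $1\le i\le j$, $\mathbb E R_T^{(\ge i)}$ is subpolynomial in $L_{i-1}$.

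For $j=1$ this is ordinary consistency. The definition does not say which arm should be pulled inside a cell of level $j$.

**Theorem 3.1.** *For every $j\ge1$, every $j$-consistent policy, every $\mu\in\mathcal N$ and every cell $u$ of level $j$,*

$$
\liminf_{T\to\infty}\frac{\mathbb E J_u}{L_j}\ge1,\qquad\text{and hence}\qquad\liminf_{T\to\infty}\frac{\mathbb E R_T^{(j)}}{L_j}\ge c_j .
$$

*If the policy is $(j+1)$-consistent, the pivot $a$ of $u$ satisfies $\liminf\mathbb E N_a(T)/L_j\ge2/g_u^2$.*

Every suboptimal arm thus has a Lai–Robbins rate of its own. The dominance structure determines the number of logarithms in that rate and the arm against which the gap is measured.

**Flat categories.** For $\mu\in\mathcal S$, label the dominant category $1$ and the worst arm of each category $K$. Write $\mu_k^m$, $\Delta_{m,k}$ and $N_k^m$ for the mean, gap and count of arm $k$ in category $m$, and set $g_{m,k}=\mu_k^m-\mu_K^m$.

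The problem inside category 1 is an ordinary $K$-armed bandit. The cost of not knowing the dominant category is $R_T^{\rm out}=\sum_{m\ge2}\sum_k\Delta_{m,k}N_k^m(T)$. The relevant constants are

$$
c^{\rm out}=\sum_{m\ge2}\frac2{\Delta_{m,K}},\qquad c_1=c^{\rm out}+\sum_{k:\,\Delta_{1,k}>0}\frac2{\Delta_{1,k}},\qquad c_2=\sum_{m\ge2}\sum_{k<K}\Big(\frac2{g_{m,k}}-\frac2{\Delta_{m,K}}\Big).
$$

Call a policy *sharp* if $(\mathbb E R_T^{\rm out}-c^{\rm out}\log T)_+$ is subpolynomial in $\log T$ for every $\mu\in\mathcal S$.

**Theorem 3.2.** *A sharp policy satisfies, for every $\mu\in\mathcal S$, $m\ge2$ and $k<K$,*

$$
\liminf_{T\to\infty}\frac{\mathbb E N_k^m(T)}{\log\log T}\ge\frac2{g_{m,k}^2},\qquad\liminf_{T\to\infty}\frac{\mathbb E R_T^{\rm out}-c^{\rm out}\log T}{\log\log T}\ge c_2 .
$$

*For Lebesgue-almost every $\mu\in\mathcal S$, it also satisfies*

$$
\limsup_{T\to\infty}\frac{\mathbb E R_T^{\rm out}-c^{\rm out}\log T}{\log\log T}\ge c_2+\frac{c^{\rm out}}2 .
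$$

No uniformity over instances is assumed. This is possible because strong dominance allows a tie between two categories. The worst arm of a dominated category can be raised exactly to $\mu^*$, with the others above it, and overlooking this alternative costs linear regret.

Under a mild finite-time guarantee, the theorem also applies to policies judged on their total regret.

**Proposition 1.** *Suppose that the following hold for every $\mu\in\mathcal S$.*

1. *$(\mathbb E R_T-c_1\log T)_+$ is subpolynomial in $\log T$.*
2. *For some $p$, the expected regret at horizon $T$ is $O(\log^pT)$ whenever one suboptimal arm of category 1 is raised to $\mu^*+1/\log T$.*

*Then the policy is sharp.*

## 4 Algorithms and upper bounds

### 4.1 Alternating optimism

Our first algorithm is made of *agents*. An agent $(v,s)$ looks for the best arm of node $v$ if $s=+1$, and for the worst if $s=-1$. For each child $c$ of $v$, it owns private copies of the agents $(c,+)$ and $(c,-)$. It records the number $n_c$ and the average $\bar X_c$ of all rewards obtained through these two copies. Let $f(n)=\log(1+n\log^2n)$, as in [14, Chapter 8].

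> **Algorithm 1: AltUCT.** At each round, call the agent $(\text{root},+)$. At its $n$-th call, an agent $(v,s)$ performs the first applicable action and returns the reward.
>
> 1. If $v$ is an arm, pull it.
> 2. If some child $c$ is untried, call $(c,s)$.
> 3. Choose a child $c$ maximizing $s\bar X_c+\sqrt{2f(n)/n_c}$. If $c$ also maximizes $s\bar X_c$, call $(c,s)$. Otherwise call $(c,-s)$.

The objective is reversed whenever a child is selected only because of its exploration bonus.

**Theorem 4.1.** *AltUCT is $j$-consistent for every $j$. For every $\mu\in\mathcal N$ and every cell $u$ of level $j\ge1$, with pivot $a$,*

$$
\lim_{T\to\infty}\frac{\mathbb E N_a(T)}{L_j}=\frac2{g_u^2},\qquad\lim_{T\to\infty}\frac{\mathbb E R_T^{(j)}}{L_j}=c_j .
$$

### 4.2 Mixture tests

Theorem 4.1 controls the first layer up to $o(\log T)$, an error that may exceed the second layer. Matching Theorem 3.2 requires a finer test.

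Let $\mathsf B$ be any anytime $K$-armed algorithm whose expected regret after $n$ rounds is $O(\log n)$ on every instance. Give each category two independent sources of rewards. Its *exploiter* runs $\mathsf B$ in the category, and its *prober* runs the agent of sign $-$ there. Each source uses only its own observations. Its rewards are generated on demand and stored, so reading them again costs nothing. A *sweep* pulls all $MK$ arms once, separately from these sources.

Suppose that, among the first $i$ rewards of prober $m$, arm $k$ has count $N_k$ and reward sum $S_k$. The evidence that some arm of category $m$ lies below $x$ is

$$
E_i^m(x)=\prod_{k=1}^K\int_0^\infty\exp\Big(\theta(N_kx-S_k)-\frac{N_k\theta^2}2\Big)e^{-\theta}\,d\theta .
$$

> **Algorithm 2: CatProbe.** Set $L=\log T$, $h=\lceil\sqrt{\log L}\,\rceil$, $n=h^8$, $Q=\lceil L^2\rceil$ and $n'=\lceil L^6\rceil$. Stop as soon as $T$ pulls have been made.
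>
> 1. Make $h$ sweeps and let $\hat m$ be the category with the largest average.
> 2. Check that the average of the first $n$ rewards of exploiter $\hat m$ exceeds, by at least $n^{-1/4}$, the corresponding average of each prober $m\ne\hat m$. If not, make $n$ new sweeps and redefine $\hat m$ from them.
> 3. Let $x$ be the average of the first $n'$ rewards of exploiter $\hat m$, minus $\sqrt{2L/n'}$.
> 4. For each $m\ne\hat m$, read prober $m$ until $E_i^m(x)\ge T$ or $i=Q$. In the first case, eliminate $m$.
> 5. If all these categories are eliminated, call exploiter $\hat m$ until the end. Otherwise run a fresh UCB on all arms.

**Theorem 4.2.** *Let $R_T^{\mathsf B}$ be the regret of $\mathsf B$ when it is run for $T$ rounds on the dominant category alone. For every $\mu\in\mathcal S$, CatProbe satisfies*

$$
\max\big\{\mathbb E R_T^{\rm out},\ \mathbb E R_T-\mathbb E R_T^{\mathsf B}\big\}\le c^{\rm out}\log T+\Big(c_2+\frac{c^{\rm out}}2+o(1)\Big)\log\log T .
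$$

In particular, CatProbe is sharp and matches the last bound of Theorem 3.2.

## 5 Illustration

In the first simulated scenario of [10], $\mu^*=1$ and there are four dominated categories, each with means $(0,-\frac12,-\frac12,-\frac12,-1)$. Then $c^{\rm out}=4$ and $c_2=40$. Every sharp policy has a second coefficient of at least $40$, and that of CatProbe is at most $42$.

At the horizon $T=10^4$ used there, $4\log T\approx37$ while $42\log\log T\approx93$. The first term overtakes the second only beyond $T=10^{16}$. These figures compare terms of an expansion and are not finite-time bounds, but they show how little the leading constant may say about realistic horizons.

## 6 Conclusion

Under nested strong dominance, each arm has an exact exploration rate given by an iterated logarithm, and alternating optimism attains all these rates.

We do not obtain an expansion of the total regret to all orders, because the error in one layer may exceed the next layer. For the same reason, we derive higher consistency from a condition on the regret alone only at the second scale of the flat model. Removing these two limitations is open, as is the corresponding question for first-order dominance.

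## A Proofs of lower bounds

### A.1 Changes of measure

Let $\sigma\le T$ be a stopping time, and let $A,B$ be disjoint events determined at time $\sigma$. The chain rule and data processing [7, Section 2] give

$$
\mathrm{KL}_\sigma(\mu,\lambda):=\frac12\sum_a\mathbb E_\mu N_a(\sigma)(\mu_a-\lambda_a)^2\ge\mathbb P_\mu(A)\log\frac1{\mathbb P_\lambda(A)}+\mathbb P_\mu(B)\log\frac1{\mathbb P_\lambda(B)}-\log3. \tag{1}
$$

The event $B$ may be empty. We also need the argument of [13] in probability.

**Lemma 2.** *Suppose that $b_T\to\infty$, $\mathbb P_\mu(A_T)\to1$ and $\mathbb P_\lambda(A_T)\le e^{-(1-o(1))b_T}$. Then $I=\frac12\sum_aN_a(T)(\mu_a-\lambda_a)^2$ satisfies $\mathbb P_\mu(I\ge(1-\varepsilon)b_T)\to1$ for every $\varepsilon\in(0,1)$.*

*Proof.* Let $Z=\log(d\mathbb P_\mu/d\mathbb P_\lambda)$ at time $T$. Then

$$
\mathbb P_\mu\big(A_T,\ Z\le(1-\varepsilon/2)b_T\big)\le e^{(1-\varepsilon/2)b_T}\,\mathbb P_\lambda(A_T)\to0 .
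$$

Since the noise is Gaussian, $\mathbb E_\mu e^{\theta(Z-I)-\theta^2I}=1$. Markov's inequality with $\theta=\varepsilon/4$ gives

$$
\mathbb P_\mu\big(I<(1-\varepsilon)b_T,\ Z>(1-\varepsilon/2)b_T\big)\le e^{-\varepsilon^2b_T/16}\to0. \qquad\square
$$

### A.2 Nested categories

We prove Theorem 3.1 by induction, together with the following statement.

$(H_j)$: under a $(j+1)$-consistent policy, each arm of level $j$ is pulled at least $cL_j$ times with probability tending to one, for some $c>0$.

Statement $(H_0)$ follows from Markov's inequality. Assume $(H_{j-1})$ and consider a $j$-consistent policy. Let $u$ be a cell of level $j$, let $v=\bar u$, and let $b$ be the pivot of $v$.

*The alternative.* Let $\delta$ be the smallest distance between two means, and let $0<\eta<\delta$. Define $\lambda$ by moving the means of $u$, in the same order, into $(x_v,x_v+\eta)$ if $b$ is the best arm of $v$, and into $(x_v-\eta,x_v)$ otherwise.

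A vector with distinct coordinates belongs to $\mathcal N$ exactly when every node is an interval in the ranking of the arms. Our change moves the block $u$ to the end of the block $v$ at which $b$ sits. Nodes contained in $u$, disjoint from $u$, or containing $v$ remain intervals. A node $w$ with $u\subsetneq w\subseteq v$ contains $b$, by maximality of $u$. It is therefore an end segment of $v$, and it remains one. Hence $\lambda\in\mathcal N$.

The cells strictly containing $v$ have their pivots outside $v$, and these pivots do not change. So $v$ is still a cell of level $j-1$ under $\lambda$. Its pivot now lies in $u$, and $b$ has level at least $j$.

*The bound.* Let $A_T=\{N_b(T)\ge cL_{j-1}\}$. By $(H_{j-1})$, $\mathbb P_\mu(A_T)\to1$. By Lemma 1 and $j$-consistency at $\lambda$,

$$
\mathbb P_\lambda(A_T)\le L_{j-1}^{-1+o(1)}=e^{-(1-o(1))L_j}.
$$

Lemma 2 applies with $b_T=L_j$, and $I\le(1+\eta/\delta)^2J_u$. Since $\eta$ is arbitrary,

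$$
\mathbb P_\mu\big(J_u\ge(1-\varepsilon)L_j\big)\to1\qquad\text{for every }\varepsilon>0 .
$$

This proves the first claim.

If the policy is $(j+1)$-consistent, the arms of $u$ other than its pivot $a$ are pulled $o(L_j)$ times in expectation. Thus $N_a(T)g_u^2/2\ge(1-2\varepsilon)L_j$ with probability tending to one. This gives the second claim and $(H_j)$. $\square$

### A.3 Flat categories

We prove Theorem 3.2. Write $L=\log T$, and drop the index $m$ when working in a dominated category. Since $g_k=\Delta_K-\Delta_k$,

$$
\Delta_k=\frac{\Delta_k^2}{\Delta_K}+\frac{g_k\Delta_k}{\Delta_K},\qquad\text{and, for }k<K,\qquad\frac{g_k\Delta_k}{\Delta_K}\cdot\frac2{g_k^2}=\frac2{g_k}-\frac2{\Delta_K}. \tag{2}
$$

All these $\Delta_k$ are positive, because $\mu^*>\mu_K^1$. For a stopping time $\sigma\le T$, put

$$
r_m(\sigma)=\sum_k\Delta_k\,\mathbb E_\mu N_k(\sigma),\qquad W_m(\sigma)=\sum_{k<K}\frac{g_k\Delta_k}{\Delta_K}\,\mathbb E_\mu N_k(\sigma).
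$$

Let $\lambda$ agree with $\mu$ outside category $m$, and set $\lambda_k^m=\mu^*+\eta(K-k)/K$. Then $\lambda\in\mathcal S$, with dominant category $m$. Given $\rho\in(0,1)$, choose a rational $\eta>0$ such that $(\Delta_k+\eta)^2\le\Delta_k^2+\rho g_k\Delta_k$ for all $k<K$. Arm $K$ moves by exactly $\Delta_K$, so (2) gives

$$
r_m(\sigma)\ge\frac2{\Delta_K}\mathrm{KL}_\sigma(\mu,\lambda)+(1-\rho)W_m(\sigma). \tag{3}
$$

*Step 1: consequences of sharpness.* Let $N^{\rm out}(t)$ count the pulls outside category 1. Let $\sigma$ be the first time at which $N^{\rm out}\ge L^2$, or $T$ if there is none. Set $A=\{N^{\rm out}(\sigma)<L^2\}$.

Sharpness at $\mu$ gives $\mathbb P_\mu(A)=1-O(1/L)$. Category 1 is dominated under $\lambda$, so sharpness at $\lambda$ gives $\mathbb P_\lambda(A)=O(L/T)$. By (1), $\mathrm{KL}_\sigma(\mu,\lambda)\ge L-\log L-O(1)$. Summing (3),

$$
\sum_{m\ge2}r_m(\sigma)\ge c^{\rm out}L-O(\log L)+(1-\rho)\sum_{m\ge2}W_m(\sigma).
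$$

Compare this with the sharpness bound on $\sum_mr_m(T)$. The nonnegative quantities $W_m(\sigma)$ and $r_m(T)-r_m(\sigma)$ must all be subpolynomial in $L$. On the event $\{N^{\rm out}(T)\ge T/2\}$, at least $T/2-L^2-1$ outside pulls occur after $\sigma$. Therefore

$$
\mathbb E_\mu N_k^m(T)\quad(m\ge2,\ k<K)\qquad\text{and}\qquad T\,\mathbb P_\mu\big(N^{\rm out}(T)\ge T/2\big) \tag{4}
$$

are subpolynomial in $L$. This holds at every instance of $\mathcal S$, with its own labelling.

*Step 2: the first layer.* Let $A_T$ be the event that category 1 is pulled more than $T/2$ times. Then $\mathbb P_\mu(A_T)=1-O(L/T)$. By (1), and by (4) applied at $\lambda$,

$$
\mathrm{KL}_T(\mu,\lambda)+\log3\ge\mathbb P_\mu(A_T)\log\frac1{\mathbb P_\lambda(A_T)}\ge L-o(\log L). \tag{5}
$$

Apply Lemma 2 with $b_T=L$. By (4), the arms $k<K$ contribute $o(L)$ to $I$ in probability. Hence the event $D_T=\{N_K(T)\ge L/\Delta_K^2\}$ satisfies $\mathbb P_\mu(D_T)\to1$.

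*Step 3: the second layer.* Fix $k<K$ and $\varepsilon>0$. Obtain $\lambda'\in\mathcal S$ from $\mu$ by lowering arm $k$ to $\mu_K-\varepsilon$. Arm $K$ is no longer the worst of its category, so (4) at $\lambda'$ gives $\mathbb P_{\lambda'}(D_T)\le L^{-1+o(1)}$. By (1),

$$
\tfrac12(g_k+\varepsilon)^2\,\mathbb E_\mu N_k(T)\ge(1-o(1))\log L .
$$

Letting $\varepsilon\to0$ proves the bound on the counts. With (2), it gives $\sum_mW_m(T)\ge(c_2-o(1))\log L$. Insert this and (5) into (3) with $\sigma=T$, and let $\rho\to0$. This proves the second bound.

*Step 4: the term $1/2$.* Fix the labelling, the category $m$, rational numbers $\eta>0$ and $\varepsilon\in(0,1/4)$, and all the means except $y=\mu_K^m$. The alternative $\lambda$ does not depend on $y$.

Let $\hat y$ be the average of the first $n_0=\lceil L^{1-\varepsilon}\rceil$ rewards of arm $K$, and set

$$
B_y=A_T\cap\big\{N_K(T)\ge n_0,\ |\hat y-y|\le L^{\varepsilon-1/2}\big\}.
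$$

Step 2 and Gaussian concentration give $\mathbb P_\mu(B_y)\to1$. By Fubini's theorem,

$$
\int\mathbb P_\lambda(B_y)\,dy\le2L^{\varepsilon-1/2}\,\mathbb P_\lambda(A_T).
$$

Thus, outside a set of values of $y$ of measure at most $2L^{-\varepsilon}$,

$$
\mathbb P_\lambda(B_y)\le L^{2\varepsilon-1/2}\,\mathbb P_\lambda(A_T). \tag{6}
$$

Take horizons $T_i$ with $\log T_i\ge2^i$. By the Borel–Cantelli lemma, almost every $y$ satisfies (6) for all large $i$. Along this sequence, (1) applied to $B_y$ and $A_T\setminus B_y$ improves (5) to

$$
\mathrm{KL}_T(\mu,\lambda)\ge L+\big(\tfrac12-2\varepsilon-o(1)\big)\log L .
$$

There are countably many choices of labelling, $m$, $\eta$ and $\varepsilon$. By Fubini's theorem, almost every $\mu$ satisfies this bound for all of them. Use it in (3) together with Step 3, and let $\varepsilon,\rho\to0$. $\square$

### A.4 Total regret

We prove Proposition 1, using a moving alternative as in [7]. Let $\lambda$ raise a suboptimal arm $k$ of category 1 to $\mu^*+1/L$, and let $A=\{N_k^1(T)\le T/2\}$. The two assumptions give $\mathbb P_\mu(A)=1-O(L/T)$ and $\mathbb P_\lambda(A)=O(L^{p+1}/T)$. By (1),

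$$
\tfrac12(\Delta_{1,k}+1/L)^2\,\mathbb E_\mu N_k^1(T)\ge L-O(\log L).
$$

The expected regret inside category 1 is therefore at least $(c_1-c^{\rm out})L-O(\log L)$. Subtracting it from the total regret gives sharpness. $\square$

## B Decomposition of the regret

We prove Lemma 1. Let $u$ be a cell of positive level. The pivots of $u$ and $\bar u$ are extremes in opposite directions. So every mean in $u$ lies between $x_u$ and $x_{\bar u}$, and differs from $x_{\bar u}$. For a cell of level at least 2, applying this to $\bar u$ shows that $g_u<g_{\bar u}$. The same inequality is trivial at level 1. Hence $w_u>0$.

An arm $a$ of level $r$ belongs to exactly the cells of a chain $u_0\supset\dots\supset u_r$, where $u_j$ has level $j$. Put $y_j=|\mu_a-x_{u_j}|$. Then $y_0=\Delta_a$, $y_r=0$ and $y_{j-1}+y_j=g_{u_j}$. Therefore

$$
\Delta_a=\sum_{j=1}^r(y_{j-1}-y_j)=\sum_{j=1}^r\frac{y_{j-1}^2-y_j^2}{g_{u_j}}=\sum_{j=1}^rw_{u_j}\frac{y_{j-1}^2}2 .
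$$

Multiplying by $N_a(T)$ and summing over $a$ gives the decomposition. Every term of the last sum is positive, which gives the claim about the residual regret.

Finally, descend from the root to an arm. At depth $i$, one child contains the current pivot and keeps the level. The other $b_i-1$ children raise it by one. This gives the generating function. $\square$

## C Regret upper bounds

### C.1 Nested categories

Attach an independent sequence of rewards to every leaf agent. The behaviour of an agent, indexed by its own calls, then does not depend on when it is called.

Below, $Y$ denotes a nonnegative integrable random variable. It may change from line to line and depend on $\varepsilon$, but never on the number of calls. For a standard Gaussian random walk $\Xi$, Gaussian tail bounds give $|\Xi(i)|\le\varepsilon i+Y$ for all $i$.

Set $\ell_0(y)=y$ and $\ell_{j+1}(y)=\log(1+\ell_j(y))$. These functions are increasing and 1-Lipschitz on $[0,\infty)$, and $\ell_j(T)\sim L_j$. For $j\ge1$ and $C\ge1$,

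$$
\ell_j(Cy+Y)\le\ell_j(y)+\log C+Y. \tag{7}
$$

Define the cells of an agent $(v,s)$ as in Definition 2, with root $v$, exchanging best and worst if $s=-1$.

**Lemma 3.** *Fix an agent and $\varepsilon>0$. Let $u$ be one of its cells of level $j\ge1$, with pivot $a$. For all $n$, the number of pulls of $a$ in the first $n$ calls of this agent is at most*

$$
(2+\varepsilon)\,\ell_j(n)/g_u^2+Y. \tag{8}
$$

*Proof.* If an agent $(v,s)$ satisfies (8), the sum $S(n)$ of its first $n$ rewards satisfies

$$
|S(n)-nx_v|\le\varepsilon n+Y\qquad\text{for all }n. \tag{9}
$$

Indeed, all but $O(\ell_1(n))+Y$ pulls go to its pivot, and the noises form a Gaussian random walk.

We use induction on the height of $v$. Leaves are trivial, and by symmetry we take $s=+1$. Let $c^*$ be the dominant child and $z$ its smallest mean. Choose $\gamma>0$ such that the means of the other children are at most $z-4\gamma$.

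Let $\Xi_c(i)$ be the sum of the first $i$ noises received through child $c$, padded with independent noises if necessary. By optional skipping, $\Xi_c$ is a standard Gaussian random walk.

*Step 1: a crude bound.* Call $n$ *bad* if $\Xi_{c^*}(i)/i+\sqrt{2f(n)/i}<-\gamma$ for some $i\ge1$. This has probability at most $e^{-f(n)}\sum_ie^{-i\gamma^2/2}$, which is summable in $n$. So at most $Y$ calls are bad.

At any other call after initialization, the index of $c^*$ is at least $z-\gamma$. A child $c\ne c^*$ can then be chosen only if $\Xi_c(n_c)>\gamma n_c$ or $n_c\le f(n)/(2\gamma^2)$. Each choice of $c$ increases $n_c$, so after $n$ calls

$$
n_c\le f(n)/(2\gamma^2)+Y .
$$

Consequently, after an integrable time, we always have $n_{c^*}>n/2$ and $\bar X_{c^*}\ge z-\gamma$.

*Step 2: the signs.* After this time, $c^*$ has the smallest bonus. If it is chosen, it must have the largest average, so $(c^*,+)$ is called. If a child $c\ne c^*$ is chosen while having the largest average, then $\Xi_c(n_c)\ge3\gamma n_c$, which happens at most $Y$ times. Hence the agent $(c^*,-)$ and the agents $(c,+)$ with $c\ne c^*$ receive at most $Y$ calls in total.

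*Step 3: the constant.* Each child $c\ne c^*$ is a cell of level 1, and $x_c$ is its smallest mean. By Step 2 and (9) for the two agents of $c$, the first $i$ rewards through $c$ sum to $ix_c$, up to an error $\varepsilon i+Y$. Likewise, the first $i$ rewards through $c^*$ sum to $ix_v$, up to the same error.

Thus $\bar X_c\le x_c+2\varepsilon$ once $n_c\ge Y$, and $\bar X_{c^*}\ge x_v-2\varepsilon$ after an integrable time. From then on, choosing $c$ requires $\sqrt{2f(n)/n_c}\ge g_c-4\varepsilon$. For $\varepsilon<g_c/4$, this yields

$$
n_c\le\frac{2f(n)}{(g_c-4\varepsilon)^2}+Y. \tag{10}
$$

Since $f(n)\sim\ell_1(n)$ and $\varepsilon$ is arbitrary, (8) holds for $u=c$.

*Step 4: the other cells.* The calls bounded in Step 2 add at most $Y$ to any count.

A cell inside $c^*$ is a cell of $(c^*,+)$ with the same level and the same $g_u$. The induction hypothesis gives (8) directly.

A cell of level $j$ strictly inside $c\ne c^*$ is a cell of level $j-1\ge1$ of $(c,-)$, with the same $g_u$. By (10), this agent has received at most $C\ell_1(n)+Y$ calls. The induction hypothesis, (7) and $\ell_{j-1}\circ\ell_1=\ell_j$ give (8). $\square$

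Taking expectations in (8) for the root gives $\limsup\mathbb E N_a(T)/L_j\le2/g_u^2$. By Lemma 1, AltUCT is $j$-consistent for every $j$, so Theorem 3.1 supplies the matching lower bound. The other arms of $u$ have higher levels, hence $\mathbb E J_u\sim L_j$. This proves Theorem 4.1. $\square$

For a node whose children are arms, the proof of Lemma 3 only uses the uniqueness of the pivot. It therefore applies to the probers for every $\mu\in\mathcal S$.

### C.2 Flat categories

We prove Theorem 4.2, regarding the infinite reward sequence of each source as drawn in advance. Exploiter 1 is called at most $T$ times. It contributes at most $\mathbb E R_T^{\mathsf B}$ to the expected regret, and nothing to $R_T^{\rm out}$. We bound the cost of all other pulls.

*Step 1: the candidate.* Category 1 has a strictly larger average mean than every other category. A guess based on $i$ sweeps is therefore wrong with probability $O(e^{-ci})$, for some $c>0$.

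Suppose the first guess is right. All means outside category 1 are at most $\mu_K^1<\mu^*$. Markov's inequality for the regret of $\mathsf B$, together with Gaussian concentration, shows that the check fails with probability $O(\log n/n)$.

Set aside the first $n$ calls to each prober $m\ge2$, which are counted in Step 3 below. The remaining expected cost of lines 1 and 2 is

$$
O(h)+O(n)\big(e^{-ch}+\log n/n\big)=o(\log L).
$$

Suppose the first guess is wrong. The means of its exploiter are at most $\mu_K^1$, and those of prober 1 are at least $\mu_K^1$. The check then passes with probability at most $e^{-\sqrt n/4}$. Since $\sqrt n\ge(\log L)^2$, the final candidate is wrong with probability $O(L^{-p})$ for every $p$. Lines 3 and 4 cost $o(1)$ in expectation on this event.

*Step 2: the threshold.* Let $G=\{\hat m=1,\ x\ge\mu^*-1/Q\}$. For large $T$, $\sqrt{2L/n'}\le1/(3Q)$. The regret per round of exploiter 1 over its first $n'$ calls exceeds $1/(3Q)$ with probability $O(Q\log n'/n')$. Its average noise is below $-1/(3Q)$ with probability at most $e^{-n'/(18Q^2)}$.

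Hence $\mathbb P(G^c)=O(L^{-3})$. Line 4 makes at most $MQ$ pulls, so it costs $o(1)$ in expectation on $G^c$.

*Step 3: the probers.* Fix $m\ge2$. From now on, counts and sums refer to prober $m$. Define

$$
\Lambda_i=\sum_k\Big(\tfrac12N_k(i)\Delta_k^2+\Delta_k\big(N_k(i)\mu_k-S_k(i)\big)\Big).
$$

Restrict the $k$-th integral in $E_i^m(x)$ to $[\Delta_k-\omega,\Delta_k+\omega]$, where $\omega=\Delta_k/\sqrt{1+N_k}$. By Jensen's inequality, its logarithm is at least

$$
\log(2\omega)+\Delta_k(N_kx-S_k)-\tfrac12N_k(\Delta_k^2+\omega^2/3)-\Delta_k .
$$

On $G$ and for $i\le Q$, we have $N_k(\mu^*-x)\le1$. So, for a constant $C_0$,

$$
\log E_i^m(x)\ge\Lambda_i-\tfrac12\sum_k\log(1+N_k(i))-C_0. \tag{11}
$$

Let $\tau$ be the first $i\ge n$ at which the right side of (11) is at least $L$. It is a stopping time of the prober alone. On $G$, the prober is called at most $\tau$ times, and category $m$ is eliminated if $\tau\le Q$. The calls set aside in Step 1 are always among the first $\tau$.

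Let $\tau'=\min(\tau,q)$ for an integer $q\ge n$. Let $\xi_i$ be the noises of the prober, and put $\xi^*=\max_{i\le\tau'}|\xi_i|$. Wald's identity gives

$$
\mathbb E\,e^{(\xi^*)^2/4}\le\mathbb E\sum_{i\le\tau'}e^{\xi_i^2/4}=\sqrt2\,\mathbb E\tau'.
$$

By Jensen's inequality, $\mathbb E\xi^*\le2\sqrt{\log(2\mathbb E\tau')}$.

If $\tau'>n$, the stopping condition failed at time $\tau'-1$, so

$$
\Lambda_{\tau'}\le L+C_0+\tfrac12\sum_k\log(1+N_k(\tau'))+\tfrac12\Delta_K^2+\Delta_K\xi^* .
$$

If $\tau'=n$, we use $\Lambda_n\le L+\Lambda_n^2/L$, where $\mathbb E\Lambda_n^2/L=O(n^2/L)=o(1)$. Optional stopping and Jensen's inequality now yield

$$
\frac12\sum_k\Delta_k^2\,\mathbb E N_k(\tau')=\mathbb E\Lambda_{\tau'}\le L+\frac12\sum_k\log\big(1+\mathbb E N_k(\tau')\big)+O\Big(\sqrt{\log(2\mathbb E\tau')}\Big). \tag{12}
$$

The left side is at least a positive constant times $\mathbb E\tau'$. Hence $\mathbb E\tau'=O(L)$, uniformly in $q$. By monotone convergence, $\mathbb E\tau=O(L)$ and (12) holds for $\tau$.

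Bound (8) holds for all numbers of calls simultaneously, so it holds at $\tau$. By Jensen's inequality, for $k<K$,

$$
\mathbb E N_k(\tau)\le(2+o(1))\frac{\log L}{g_k^2}. \tag{13}
$$

On the right side of (12), arm $K$ therefore contributes at most $\frac12\log L+O(1)$, and the other arms contribute $o(\log L)$. Combining (2), (12) and (13),

$$
\sum_k\Delta_k\,\mathbb E N_k(\tau)\le\frac2{\Delta_K}\Big(L+\frac12\log L\Big)+\sum_{k<K}\Big(\frac2{g_k}-\frac2{\Delta_K}\Big)\log L+o(\log L).
$$

Summing over $m\ge2$ gives the right side of Theorem 4.2.

*Step 4: the final phase.* The fresh UCB is used with probability at most $\mathbb P(G^c)+\sum_{m\ge2}\mathbb P(\tau>Q)=O(1/L)$. Its conditional expected regret is $O(L)$, so it costs $O(1)$.

If a wrong exploiter is retained, category 1 has been eliminated. Since $E_i^1(x)$ is nondecreasing in $x$, either $x>\mu_K^1$ or $\sup_iE_i^1(\mu_K^1)\ge T$. For each possible wrong candidate, the first event has probability at most $e^{-L}=1/T$, because the means of its exploiter are at most $\mu_K^1$. The process $E_i^1(\mu_K^1)$ is a mixture of nonnegative supermartingales starting at one. By Ville's inequality, the second event has probability at most $1/T$.

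A wrong exploiter is thus retained with probability at most $M/T$, at an expected cost of $O(1)$. Adding the four steps completes the proof. $\square$
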